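\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm d}
\newcommand{\ddc}{\mathrm{dd}^c}
\newcommand{\ii}{\mathrm i}
\newcommand{\db}{\overline\partial}
\newcommand{\eq}{\mathrm{eq}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Monte Carlo with Bergman ensembles:\\ a short proof of the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

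\begin{abstract}
Lemoine and Bardenet proved a central limit theorem for an unbiased quadrature rule whose nodes form a Bergman ensemble on a compact complex manifold. We derive it from the Bochner--Kodaira identity. Applied on the space of all $N$ nodes, this identity gives a Poincar\'e inequality and shows that linear statistics almost attain it. One integration by parts then gives the Gaussian limit together with its variance. The Bergman kernel is never evaluated off the diagonal, and the one estimate needed on the diagonal is proved from the same identity. The argument is the same in every dimension, and covers all integrands with a square-integrable gradient.
\end{abstract}

\tableofcontents

\section{Introduction}

A Monte Carlo rule with $N$ independent nodes makes an error of order $N^{-1/2}$. Nodes that repel each other can do better, as \citet{BH} showed on the cube with determinantal point processes (DPPs). On a compact complex manifold of dimension $d$, \citet{LB} took the DPP attached to the Bergman kernel of a positive line bundle. They obtained an unbiased estimator whose error is asymptotically Gaussian, of order $N^{-1/2-1/(2d)}$.

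Their proof, following \citet{Ber18}, rests on a detailed description of the kernel near and away from the diagonal, uniform over a family of perturbed ensembles. In this paper we show that such a description is unnecessary. We use instead the fact that the joint density of the nodes is the squared norm of a holomorphic section, and that this section is the only antisymmetric one up to scalars.

\subsection{Main result}

Let $\M$ be a compact complex manifold of dimension $d\geq1$. Let $L$ and $F$ be holomorphic line bundles over $\M$, with smooth Hermitian metrics of local weights $\phi$ and $\psi$, and assume that $\ddc\phi=\frac{\ii}{2\pi}\partial\db\phi$ is positive. Put
\[
\Omega=\frac{(\ddc\phi)^d}{d!},\qquad V=\int_\M\Omega,\qquad \mu_\eq=\Omega/V .
\]
The target is a probability measure $\mu=\rho\,\Omega$, with $\rho$ smooth and positive. Its equilibrium weight is $w_\mu^\phi=\dd\mu/\dd\mu_\eq=V\rho$.

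Take an orthonormal basis $s_1,\dots,s_{N_k}$ of $H^0(\M,L^k\otimes F)$ for the $L^2$ product defined by $k\phi+\psi$ and $\mu$. The \emph{Bergman ensemble}, or DPP with kernel $B_{(k\phi+\psi,\mu)}(x,y)=\sum_i s_i(x)\otimes\overline{s_i(y)}$, is the random tuple $(X_1,\dots,X_{N_k})$ with law
\begin{equation}\label{eq:law}
\frac1{N_k!}\,\bigl|\det(s_i(x_j))\bigr|^2_{k\phi+\psi}\;\dd\mu^{\otimes N_k}.
\end{equation}
On the diagonal, the kernel is identified with the function $\sum_i|s_i|^2_{k\phi+\psi}$.

We measure tensors with the K\"ahler metric of the curvature form $\ii\partial\db\phi$. At a point where $(\partial_a\partial_{\bar b}\phi)$ is the identity matrix, a real function $u$ thus has $\frac12|\nabla u|^2=|\db u|^2=\sum_a|\partial u/\partial\bar z_a|^2$. Its Dirichlet energy is
\[
\mathcal E_\phi(u)=V^{-1+1/d}\int_\M|\nabla u|^2\,\Omega .
\]
We write $W^{1,2}(\M)$ for the Sobolev space of real functions with $u$ and $\nabla u$ in $L^2$.

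\begin{theorem}[Theorem 1.2 in \citealp{LB}, for $f\in\mathscr C^1$]\label{thm:main}
For every real $f\in\mathscr C^1(\M)$, and more generally for every $f\in W^{1,2}(\M)$, as $k\to\infty$,
\begin{equation}\label{eq:main}
N_k^{\frac12+\frac1{2d}}\left(\sum_{i=1}^{N_k}\frac{f(X_i)}{B_{(k\phi+\psi,\mu)}(X_i,X_i)}-\int_\M f\,\dd\mu\right)
\overset{(d)}{\longrightarrow}\mathcal N\Bigl(0,\frac12\mathcal E_\phi(fw_\mu^\phi)\Bigr).
\end{equation}
\end{theorem}

Two normalizations deserve a comment. First, the original statement prints the exponent as $-\frac12+\frac1{2d}$. This is a misprint: the discussion that follows it, and Corollary 1.3 of that paper, use the exponent in \eqref{eq:main}. Second, the constant $\frac12$ goes with the convention for $|\nabla u|$ fixed above. If gradients are measured with the Riemannian metric of $\ddc\phi$, the same variance is written with the constant $\frac1{4\pi}$, as in \citep[Theorem 1.5]{Ber18}.

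\subsection{The idea of the proof}

Write the law \eqref{eq:law} as $|S|^2$, and let $Y$ be a smooth linear statistic, centered and rescaled. We compare the two sections
\[
YS\qquad\text{and}\qquad k^{-1}\db^*\db(YS).
\]
Their inner product is $k^{-1}\E|\db Y|^2$. The Bochner--Kodaira identity bounds both squared norms by this same number, up to $O(1/k)$. The two sections are therefore close in $L^2$. Testing their difference against $e^{\ii tY}S$ shows that the characteristic function of $Y$ nearly solves $\varphi'(t)=-\sigma^2t\varphi(t)$, the equation of a Gaussian law.

\subsection{Relation to previous work}

The central limit theorem for a fixed Lipschitz linear statistic is due to \citet{Ber18}. He expresses the second derivative of the log-Laplace transform as a double integral against a perturbed Bergman kernel, and evaluates it using a local scaling limit and an off-diagonal decay estimate. \citet{LB} repeat this analysis uniformly for test functions that depend on $k$, and combine it with the diagonal expansion of the kernel. \citet{Kor} extends their theorem to symplectic manifolds. He keeps the same plan and simplifies the variance computation by starting from finer kernel estimates. For smooth data, \citet[Section 6]{Ber18} also has a second proof of his theorem, which takes second-order expansions as its input. The proof below needs no perturbed ensemble, scaling limit, off-diagonal estimate or subleading coefficient, and it quotes no limit theorem for DPPs.

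Its ingredients have precedents. The estimate of \citet{Hor} is used to bound the variance of linear statistics in \citep[Section 2.1]{Ber12}, after \citet{Bo}, who also studied the defect in this estimate for high powers of a line bundle. Poincar\'e inequalities for symmetric functions of the Ginibre ensemble were proved by \citet{Cha} and \citet{Suz}. Lemma~\ref{lem:poincare} is a compact counterpart, and it uses the same mechanism as Chafa\"i: multiplication by the determinant, antisymmetry, and a $\db$-estimate in all the variables. The appendix is a version of the peak section argument of \citet{Tian}.

Deducing normality from an approximate integration by parts is the method of \citet{Stein}. It was applied to eigenfunctions by \citet{Mec}, to near-extremals of Poincar\'e inequalities by \citet{CF}, and to linear statistics of $\beta$-ensembles on the line by \citet{LLW}. The Ward identities of \citet{Joh} and \citet{AHM} are close in spirit. What we add is the observation that the Bochner--Kodaira identity on $\M^{N_k}$ supplies the required integration by parts directly (Proposition~\ref{prop:stein}).

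Finally, test functions in $W^{1,2}$ were treated by \citet{RV} on the sphere, and by \citet{Ber12} on Riemann surfaces of constant curvature.

\subsection{Outline of the paper}

Section~\ref{sec:ensembles} states the Bochner--Kodaira identity and derives a variance bound. Section~\ref{sec:clt} contains the main argument, and Section~\ref{sec:proof} applies it to the estimator. Section~\ref{sec:sphere} checks the constants on the sphere, and Section~\ref{sec:conclusion} comments on the scope of the method. Appendix~\ref{app} proves the classical diagonal estimate.

\section{Bergman ensembles}\label{sec:ensembles}

\subsection{Definitions}

Replacing $(\psi,\mu)$ by $(\psi-\log\rho,\Omega)$ changes neither the $L^2$ product nor the law \eqref{eq:law}. We make this replacement, and write $\psi_0=\psi-\log\rho$. From now on $E_k=L^k\otimes F$ carries the weight $k\phi+\psi_0$, integrals on $\M^n$ are taken against $\Omega^{\otimes n}$, and inner products are linear in the first argument. We abbreviate $N=N_k$ and take $k$ large. Constants never depend on $k$. Set
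\[
\B_k(x)=\sum_{i=1}^N|s_i(x)|^2=\rho(x)B_{(k\phi+\psi,\mu)}(x,x),
\qquad S=\frac1{\sqrt{N!}}\det(s_i(x_j)).
\]
Then $S$ is a holomorphic section of $E_k^{\boxtimes N}$ over $\M^N$, and $\E[G]=\langle GS,S\rangle$ for a function $G$ of the nodes. For the linear statistic $\Lambda_k(u)=\sum_ju(X_j)$, expanding the determinant and using orthonormality gives
\begin{equation}\label{eq:mean}
\E[\Lambda_k(u)]=\int_\M u\,\B_k\,\Omega .
\end{equation}
For real $u$ we shall use the notation
\[
Y_k(u)=\sqrt{k/N}\,\bigl(\Lambda_k(u)-\E[\Lambda_k(u)]\bigr),
\qquad \sigma(u)^2=\int_\M|\db u|^2\,\dd\mu_\eq .
\]

\subsection{The Bochner--Kodaira identity}

The following integration-by-parts formula goes back to \citet{Kod}; see also \citep[Section 1.4]{MM}. Let $Z$ be a compact manifold with K\"ahler form $\ii\sum g_{a\bar b}\,\dd z_a\wedge\dd\bar z_b$, and let $E\to Z$ be a holomorphic line bundle with smooth weight $\Phi$. Every smooth $E$-valued $(0,1)$-form $\alpha$ satisfies
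\begin{equation}\label{eq:BK}
\|\db\alpha\|^2+\|\db^*\alpha\|^2=\|\nabla^{0,1}\alpha\|^2+\langle\Theta\alpha,\alpha\rangle .
\end{equation}
Here $\nabla^{0,1}$ is the $(0,1)$-part of the covariant derivative given by the Chern and Levi-Civita connections. The Hermitian endomorphism $\Theta$ is the one associated, through the metric, with the form $\ii\partial\db(\Phi-\log\det g)$.

Take $Z=\M^n$ with the product metric, whose volume form is a constant multiple of $\Omega^{\otimes n}$, and take $E=E_k^{\boxtimes n}$. Then $\Theta$ is block diagonal with blocks $k\,\mathrm{Id}+R(x_j)$, where $R$ comes from $\ii\partial\db\psi_0$ and the Ricci form of $\M$. Let $c$ be the maximum over $\M$ of the operator norm of $R$. It depends \emph{neither on $k$ nor on $n$}. If $\db\alpha=0$, then \eqref{eq:BK} gives
\begin{equation}\label{eq:two}
(k-c)\|\alpha\|^2\leq\|\db^*\alpha\|^2\leq(k+c)\|\alpha\|^2+\|\nabla^{0,1}\alpha\|^2 .
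\end{equation}
Apply the left inequality to $\alpha=\db\tau$, where $\tau$ is an eigensection of the elliptic operator $\db^*\db$. It shows that every nonzero eigenvalue is at least $k-c$. Expanding in eigensections, we get H\"ormander's estimate: for every smooth section $\tau$,
\begin{equation}\label{eq:hor}
(k-c)\|\tau-P\tau\|^2\leq\|\db\tau\|^2,
\end{equation}
where $P$ is the orthogonal projection onto holomorphic sections.

\subsection{The density of the nodes}

We need only the following weak form of the diagonal expansion \citep[Theorem 4.1.1]{MM} quoted by Lemoine and Bardenet. Appendix~\ref{app} deduces it from \eqref{eq:hor}.

\begin{lemma}\label{lem:diag}
As $k\to\infty$, $k^{-d}\B_k\to1$ in $\mathscr C^1(\M)$.
\end{lemma}

Since $N=\int_\M\B_k\,\Omega$, it follows that
\begin{equation}\label{eq:density}
k^{-d}N\to V\qquad\text{and}\qquad N/\B_k\to V\quad\text{in }\mathscr C^1(\M).
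\end{equation}

\subsection{Variance of linear statistics}

\begin{lemma}[Poincar\'e inequality]\label{lem:poincare}
Every smooth symmetric function $G:\M^N\to\R$ satisfies $(k-c)\Var(G)\leq\E|\db G|^2$.
\end{lemma}

\begin{proof}
We may assume that $\E[G]=0$. The holomorphic sections of $E_k^{\boxtimes N}$ are spanned by the products $s_{i_1}(x_1)\otimes\dots\otimes s_{i_N}(x_N)$, as one sees by expanding in one variable at a time. Since $GS$ is antisymmetric, its inner product with such a product is unchanged when the product is antisymmetrized. The antisymmetrization is a multiple of $S$, and $\langle GS,S\rangle=0$. Hence $P(GS)=0$. Now apply \eqref{eq:hor} to $\tau=GS$, for which $\db\tau=S\,\db G$.
\end{proof}

We have $|\db\Lambda_k(u)|^2=\Lambda_k(|\db u|^2)$. So the lemma, with \eqref{eq:mean} and \eqref{eq:density}, gives a constant $C_0$ such that, for all large $k$ and all smooth real $u$,
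\begin{equation}\label{eq:var}
\E[Y_k(u)^2]\leq\frac{k}{k-c}\int_\M|\db u|^2\,\frac{\B_k}{N}\,\Omega\leq C_0^2\,\sigma(u)^2 .
\end{equation}
For fixed $k$ the nodes have a bounded density, so $u\mapsto Y_k(u)$ is continuous for the $L^2$ norms. Therefore \eqref{eq:var} extends by density to all $u\in W^{1,2}(\M)$.

\section{CLT for linear statistics}\label{sec:clt}

So far we have used the left half of \eqref{eq:two}. The right half yields a Gaussian integration-by-parts formula.

\begin{proposition}\label{prop:stein}
Let $u:\M\to\R$ be smooth. Put $Y=Y_k(u)$ and $\Gamma=N^{-1}\Lambda_k(|\db u|^2)$. There is a constant $C_u$ such that, for all large $k$ and all bounded smooth $h:\R\to\mathbb C$,
\[
\bigl|\E[Yh(Y)]-\E[\Gamma h'(Y)]\bigr|\leq C_u\,k^{-1/2}\sup|h| .
\]
\end{proposition}

\begin{proof}
The metric on $\M^N$ is a product, and each term of $Y$ depends on one variable. Hence
\[
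|\db Y|^2=k\Gamma,\qquad |\nabla^{0,1}\db Y|^2=\frac kN\Lambda_k\bigl(|\nabla^{0,1}\db u|^2\bigr)=O(k),
\]
and $0\leq\Gamma\leq\sup|\db u|^2$. Consider the $\db$-closed form
\[
\alpha=k^{-1}\db(YS)=k^{-1}S\,\db Y .
\]
As $S$ is holomorphic, $\nabla^{0,1}\alpha=k^{-1}S\,\nabla^{0,1}\db Y$. Thus $\|\alpha\|^2=\E[\Gamma]/k$ and $\|\nabla^{0,1}\alpha\|^2=O(1/k)$. We obtain
\begin{align*}
\|YS\|^2&\leq\E[\Gamma]+O(1/k)&&\text{by Lemma~\ref{lem:poincare},}\\
\|\db^*\alpha\|^2&\leq\E[\Gamma]+O(1/k)&&\text{by the right half of \eqref{eq:two},}\\
\langle YS,\db^*\alpha\rangle&=k\|\alpha\|^2=\E[\Gamma]&&\text{by definition of the adjoint.}
\end{align*}
Expanding the square gives
\begin{equation}\label{eq:key}
\|YS-\db^*\alpha\|^2=O(1/k).
\end{equation}
Finally, $\db(h(Y)S)=h'(Y)S\,\db Y$, so
\[
\bigl\langle h(Y)S,\;YS-\db^*\alpha\bigr\rangle=\E[Yh(Y)]-\E[\Gamma h'(Y)].
\]
Since $\|h(Y)S\|\leq\sup|h|$, the claim follows from \eqref{eq:key} and the Cauchy--Schwarz inequality.
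\end{proof}

\begin{theorem}\label{thm:linear}
If $u_k\to u$ in $W^{1,2}(\M)$, then $Y_k(u_k)$ converges in distribution to $\mathcal N(0,\sigma(u)^2)$.
\end{theorem}

\begin{proof}
Fix a smooth real function $v$, and let $Y$ and $\Gamma$ be attached to $v$ as in Proposition~\ref{prop:stein}. By \eqref{eq:mean} and \eqref{eq:density}, $\E[\Gamma]\to\sigma(v)^2$. By \eqref{eq:var}, $\Gamma-\E[\Gamma]=(kN)^{-1/2}Y_k(|\db v|^2)$ tends to $0$ in $L^2$. Hence $\E|\Gamma-\sigma(v)^2|\to0$.

Let $\varphi_k(t)=\E[e^{\ii tY}]$. The proposition with $h(y)=e^{\ii ty}$ gives
\[
\varphi_k'(t)=\ii\,\E[Ye^{\ii tY}]=-t\,\E[\Gamma e^{\ii tY}]+O(k^{-1/2})=-\sigma(v)^2\,t\,\varphi_k(t)+o(1),
\]
uniformly for bounded $t$. The derivative of $e^{\sigma(v)^2t^2/2}\varphi_k(t)$ thus tends to $0$ locally uniformly. As $\varphi_k(0)=1$, we get $\varphi_k(t)\to e^{-\sigma(v)^2t^2/2}$.

Now \eqref{eq:var} gives $|\E[e^{\ii tY_k(u_k)}]-\varphi_k(t)|\leq|t|\,\E|Y_k(u_k-v)|\leq C_0|t|\,\sigma(u_k-v)$. Therefore
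\[
\limsup_{k\to\infty}\Bigl|\E[e^{\ii tY_k(u_k)}]-e^{-\sigma(v)^2t^2/2}\Bigr|\leq C_0|t|\,\sigma(u-v).
\]
Let $v\to u$ in $W^{1,2}(\M)$ and apply L\'evy's continuity theorem.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u_k=f\rho N/\B_k$. The sum in \eqref{eq:main} equals $N^{-1}\Lambda_k(u_k)$, and by \eqref{eq:mean} its expectation is $\int_\M f\,\dd\mu$. The left-hand side of \eqref{eq:main} is therefore
\[
(k^{-d}N)^{\frac1{2d}}\;Y_k(u_k).
\]
By \eqref{eq:density}, the prefactor tends to $V^{1/(2d)}$, and $u_k\to Vf\rho=fw_\mu^\phi$ in $W^{1,2}(\M)$. Theorem~\ref{thm:linear} gives a centered Gaussian limit with variance $V^{1/d}\sigma(fw_\mu^\phi)^2=\frac12\mathcal E_\phi(fw_\mu^\phi)$.
\end{proof}

\section{An example: the Riemann sphere}\label{sec:sphere}

There is a case in which the computation behind \eqref{eq:key} is exact. Take $\M=\mathbb{CP}^1$, $L=\mathcal O(1)$, $\phi=\log(1+|\zeta|^2)$, $F$ trivial with $\psi=0$, and $\mu=\Omega$. Then $V=1$ and $\B_k=N=k+1$. Since $g=(1+|\zeta|^2)^{-2}=e^{-2\phi}$, we have $\Theta=(k+2)\,\mathrm{Id}$.

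The height function $u=(1-|\zeta|^2)/(1+|\zeta|^2)$ is uniform on $[-1,1]$ under $\mu$, and $|\db u|^2=1-u^2$. Moreover $\nabla^{0,1}\db u=0$, because $g^{-1}\partial u/\partial\bar\zeta=-2\zeta$ is holomorphic. Let $U=\Lambda_k(u)$ and $\alpha=\db(US)/(k+2)$. The three estimates preceding \eqref{eq:key} now hold without error terms, and give $US=\db^*\alpha$. Hence
\[
\Var(U)=\frac{\E[\Lambda_k(1-u^2)]}{k+2}=\frac23\cdot\frac{k+1}{k+2}.
\]
For $k=0$ this is $\frac13$, the variance of the height of one uniform point. As $k\to\infty$ it tends to $\frac23=\frac12\mathcal E_\phi(u)$, the variance in Theorem~\ref{thm:main}.

\section{Conclusion and perspectives}\label{sec:conclusion}

The lower bound in \eqref{eq:two} accounts for the size of the quadrature error, and the upper bound for its Gaussian law. The weight $\psi$ enters \eqref{eq:two} only through the constant $c$, which is negligible next to $k$. This explains the universality observed by \citet{LB}.

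The method uses smoothness and strict positivity of the curvature on all of $\M$, both of which are hypotheses of Theorem~\ref{thm:main}. It does not recover the results of \citet{Ber18} for big line bundles and $\mathscr C^{1,1}$ weights, or those of \citet{Kor} for higher Landau levels. It would be interesting to find a substitute for \eqref{eq:key} in those settings.

\appendix

\section{The Bergman kernel on the diagonal}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:diag}]
Fix $x\in\M$. There are holomorphic coordinates centered at $x$, and holomorphic frames of $L$ and $F$, in which
\[
\phi=\pi|z|^2+O(|z|^4),\qquad\psi_0=O(|z|^2).
\]
Indeed, changes of frame remove the pluriharmonic terms from the Taylor polynomials of order three, and a linear change of coordinates makes the quadratic part of $\phi$ equal to $\pi|z|^2$. The remaining cubic part is $2\pi\operatorname{Re}\sum_a\bar z_aq_a(z)$, with $q_a$ holomorphic and quadratic. It disappears in the coordinates $z_a+q_a(z)$. If we start from a finite atlas, compactness makes the radius of the coordinate ball and all bounds on derivatives independent of $x$.

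In these coordinates $\Omega=(1+O(|z|^2))\,\dd m$, with $m$ the Lebesgue measure. So
\[
e^{-k\phi-\psi_0}\,\Omega=e^{-\pi k|z|^2-\varepsilon}\,\dd m,
\qquad|\varepsilon|+|z|\,|\dd\varepsilon|\leq C(|z|^2+k|z|^4),
\]
for a smooth real function $\varepsilon$. On a smaller fixed ball, $|\varepsilon|\leq k|z|^2$ for large $k$. Let $\chi$ be a fixed smooth radial cutoff, supported in that ball and equal to $1$ near $0$.

The monomials $p_0=1$ and $p_a=\sqrt{\pi k}\,z_a$, $1\leq a\leq d$, are orthonormal for the Gaussian measure $\dd\gamma=k^de^{-\pi k|z|^2}\dd m$. We identify sections with functions through the frames, and define smooth sections of $E_k$ by
\[
\tau_a=k^{d/2}\chi\,e^{\varepsilon}p_a,\qquad0\leq a\leq d.
\]
The substitution $z=w/\sqrt k$ and the bounds on $\varepsilon$ give
\begin{align*}
\langle\tau_0,\tau_a\rangle&=\int\chi^2\,\overline{p_a}\,e^{\varepsilon}\,\dd\gamma=\delta_{0a}+O(1/k),\\
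\|\db\tau_a\|^2&=\int|p_a|^2\,|\db\chi+\chi\,\db\varepsilon|^2e^{\varepsilon}\,\dd\gamma=O(1/k).
\end{align*}
Here $e^{|\varepsilon|}\leq e^{|w|^2}$ is absorbed by the Gaussian $e^{-\pi|w|^2}$, and the region where $\chi\neq1$ contributes an exponentially small amount. By \eqref{eq:hor} with $n=1$, $\|\tau_a-P\tau_a\|=O(1/k)$. Therefore
\begin{equation}\label{eq:gram}
\sum_{i=1}^N\overline{\langle s_i,\tau_0\rangle}\,\langle s_i,\tau_a\rangle=\langle P\tau_0,P\tau_a\rangle=\delta_{0a}+O(1/k).
\end{equation}

On the other hand, $\langle s_i,\tau_a\rangle=k^{-d/2}\int s_i\,\overline{p_a}\,\chi\,\dd\gamma$, and distinct monomials are orthogonal for the radial measure $\chi\,\dd\gamma$. With $\kappa_a=\int|p_a|^2\chi\,\dd\gamma=1+O(1/k)$, this gives
\[
\langle s_i,\tau_0\rangle=\kappa_0k^{-d/2}s_i(0),\qquad
\langle s_i,\tau_a\rangle=\kappa_ak^{-d/2}\,\frac{\partial_as_i(0)}{\sqrt{\pi k}}\quad(a\geq1).
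\]
The weight $k\phi+\psi_0$ and its differential vanish at $0$, so $\B_k(x)=\sum_i|s_i(0)|^2$ and $\partial_a\B_k(x)=\sum_i\overline{s_i(0)}\,\partial_as_i(0)$. Thus \eqref{eq:gram} says that
\[
k^{-d}\B_k(x)=1+O(1/k),\qquad k^{-d}\partial_a\B_k(x)=O(k^{-1/2}),
\]
uniformly in $x$. As $\B_k$ is real, this proves the lemma.
\end{proof}

\end{document}
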